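# Worst-case mixing of Gibbs samplers under a change of selection probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a random scan Gibbs sampler with a fixed number $d$ of coordinates and positive selection probabilities $\beta$ mixes in total variation within $m$ steps, from every starting point. We show that its largest possible mixing time under other positive selection probabilities $\alpha$ is $m\exp\{mI+O(1+\sqrt{mI})\}$ as $m\to\infty$. Here $I$ is an explicit relative entropy, which vanishes for $d=2$ and is positive whenever $d\ge3$ and $\alpha\ne\beta$. The extremal targets are uniform distributions on very large finite sets. We also obtain matching upper and lower bounds for Metropolis steps that dominate a fixed multiple of the Gibbs step and, when $d\ge3$, for passing from a systematic scan to a random one. For $d\ge3$, any fixed positive lower bound on the selection probabilities can make every adaptive Gibbs sampler exponentially slower than an unconstrained nonadaptive one.

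## 1. Introduction

A random scan Gibbs sampler explores a distribution $\pi$ by repeatedly choosing a coordinate and redrawing it from its conditional distribution. Its selection probabilities are tuning parameters, and adaptive algorithms try to learn them during the run. To analyse such algorithms, one needs to know what good behaviour at one parameter value implies about the others.

Łatuszyński, Roberts and Rosenthal [10] base their theory of the uniformly ergodic case on three such implications. Uniform ergodicity passes from one vector of selection probabilities to another (their Lemma 4.4), from a systematic scan to a random scan (Proposition 4.8), and from Gibbs steps to suitable Metropolis steps (the proof of Theorem 4.10, building on [14]). In each case the second algorithm is made to imitate the first for a whole mixing time, which is exponentially unlikely. For instance, if selection probabilities $\beta$ give mixing time $m$, the resulting bound for $\alpha$ is of order $m(\max_i\beta_i/\alpha_i)^m$.

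One might expect this loss to be an artefact of the proofs. Spectral gaps change by at most a factor $\max_i\beta_i/\alpha_i$ [3, Theorem 6]. There are also efficient comparisons of spectral gaps between scans [4, 7], and of conductances between Gibbs and Metropolis-within-Gibbs samplers [1].

We show that for $d\ge3$ coordinates all three exponential losses do occur, and we find their exact rates. For a change of selection probabilities the rate is
$$
I(\beta,\alpha)=\sum_{i\ne j}\beta_i\beta_j\log\frac{\beta_j(1-\alpha_i)}{\alpha_j(1-\beta_i)}. \tag{1}
$$
As an illustration, take $\beta=(\frac13,\frac13,\frac13)$ and $\alpha=(\frac12,\frac14,\frac14)$. The imitation argument gives the factor $(4/3)^m$. The true worst case is $(9/8)^{2m/9+O(\sqrt m)}$.

The closest earlier results concern random walks on graphs. Ding and Peres [6], using an idea of Benjamini [2], showed that bounded changes of edge weights can change the order of the mixing time. Hermon and Peres [9] obtained the optimal increase for graphs of bounded degree, where the mixing time can at most be squared. We borrow their mechanism, in which a drifting chain finds shortcuts to a rapidly mixing region only along trajectories typical of the unperturbed weights. Those constructions are free to choose the edges that are perturbed. Here the chain must be an exact Gibbs sampler, only $d-1$ numbers may change, and we want the exact exponent. Related instabilities of quantum dynamics appear in [12], and polynomial separations between scans in [8, 15].

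Section 2 fixes notation. Section 3 constructs a target that mixes only after the updated coordinates have spelled a word from a prescribed list. Section 4 proves the matching upper and lower bounds. Section 5 draws two consequences for tuning and adaptation. The properties of the construction are verified in Section 6.

## 2. Preliminaries

Let $\pi$ be a probability distribution on $\mathcal X_1\times\dots\times\mathcal X_d$, or on a subset of it, with $d\ge2$. Let $P_i$ be the kernel that redraws coordinate $i$ from $\pi(\cdot\mid x_{-i})$, and put $P_\alpha=\sum_i\alpha_iP_i$. As in [10], fix $0<\varepsilon\le1/d$ and let
$$
\mathcal Y=\Big\{\alpha\in[\varepsilon,1]^d:\ \sum_i\alpha_i=1\Big\}.
$$
The positive constants $c,C,m_0$, and those implicit in $O(\cdot)$, depend only on $d$ and $\varepsilon$. Their values may change from line to line.

For a $\pi$-invariant kernel $P$, write
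$$
\Delta(P)=\sup_x\|P(x,\cdot)-\pi\|_{\rm TV},\qquad t(P)=\min\{n\ge1:\Delta(P^n)\le1/4\}.
$$
The function $\Delta$ is convex, and $\Delta(P'PP'')\le\Delta(P)$ for $\pi$-invariant $P',P''$. We also use the Dobrushin coefficient $\sup_{x,y}\|P(x,\cdot)-P(y,\cdot)\|_{\rm TV}$, the factor by which $P$ contracts total variation distances.

**Definition 2.1.** Let $0<s\le1$. Kernels $\tilde P_1,\dots,\tilde P_d$ are *$s$-accurate* if each $\tilde P_i$ changes only coordinate $i$, is reversible with respect to every conditional distribution $\pi(\cdot\mid x_{-i})$, and satisfies $\tilde P_i(x,\cdot)\ge sP_i(x,\cdot)$ for all $x$.

An example is an independence Metropolis step whose proposal density is at least $s$ times the conditional density. Such kernels satisfy Assumption 4.9 of [10], and $s=1$ gives the Gibbs sampler. We can write $\tilde P_i=sP_i+(1-s)R_i$, where $R_i$ is a Markov kernel with $R_iP_i=P_iR_i=P_i$. Thus a step of $\tilde P_\alpha=\sum_i\alpha_i\tilde P_i$ can be made as follows.

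**Algorithm 2.2.**

1. Select a coordinate $i_n$ with distribution $\alpha$.
2. Toss an independent coin with probability $s$ of heads.
3. Draw $X_n$ from $P_{i_n}(X_{n-1},\cdot)$ on heads, and from $R_{i_n}(X_{n-1},\cdot)$ on tails.

In an *adaptive* sampler, step 1 uses a vector $\alpha_n$ that may depend on the past.

A *run* is a maximal block of equal terms in $i_1,i_2,\dots$. It is *exact* if at least one of its coins shows heads. The updates in an exact run of the letter $j$ compose to $P_j$. A *word* is a nonempty finite sequence of coordinates in which adjacent letters differ, and a *factor* of a word is a block of consecutive letters. The *reduction* of a finite sequence is the word listing its runs. For a sequence $w$ of length $|w|=r$, put $P_w=P_{w_1}\cdots P_{w_r}$. Reduction does not change $P_w$.

For fixed $\alpha$, the letters $Z_1,Z_2,\dots$ of the successive runs form a Markov chain with initial law $\alpha$ and transition probabilities
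$$
K_\alpha(i,j)=\frac{\alpha_j}{1-\alpha_i},\qquad i\ne j.
$$
Given these letters, the runs are independent. A run of $j$ is exact with probability $p_j=s/(1-(1-s)\alpha_j)$. Define
$$
K_{\alpha,s}(i,j)=K_\alpha(i,j)p_j,\qquad g(i,j)=\log\frac{K_\beta(i,j)}{K_{\alpha,s}(i,j)},\qquad I_s(\beta,\alpha)=\sum_{i\ne j}\beta_i\beta_j\,g(i,j).
$$
Then $I_1$ is the quantity $I$ in (1), and
$$
I_s(\beta,\alpha)=I(\beta,\alpha)+\sum_j\beta_j(1-\beta_j)\log\Big(1+\frac{(1-s)(1-\alpha_j)}s\Big). \tag{2}
$$

**Lemma 2.3.** *Let $\alpha,\beta\in\mathcal Y$ and $s\in[\varepsilon,1]$. Then*
$$
0\le I\le I_s\le C,\qquad |g(i,j)|\le C\sqrt{I_s},\qquad c(1-s)\le I_s-I\le C(1-s).
$$
*If $d=2$, then $I=0$. If $d\ge3$, then $c|\alpha-\beta|^2\le I\le C|\alpha-\beta|^2$.*

*Proof.* We have
$$
I=\sum_i\beta_i(1-\beta_i)\,{\rm KL}\big(K_\beta(i,\cdot)\,\|\,K_\alpha(i,\cdot)\big),
$$
and all off-diagonal entries of both matrices lie in $[\varepsilon,1]$. Pinsker's inequality therefore gives $|\log(K_\beta(i,j)/K_\alpha(i,j))|\le C\sqrt I$. By (2), $0\le-\log p_j\le CI_s\le C\sqrt{I_s}$. These bounds and (2) prove the first display. Bounding relative entropy by the $\chi^2$ distance gives $I\le C|\alpha-\beta|^2$.

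If $d=2$, the two matrices coincide. If $d\ge3$, then for any $j,k$ we can choose $i\notin\{j,k\}$, and $\alpha_j/\alpha_k=K_\alpha(i,j)/K_\alpha(i,k)$. Hence $|\alpha_j/\alpha_k-\beta_j/\beta_k|\le C\sqrt I$. Summing over $j$ gives $|1/\alpha_k-1/\beta_k|\le C\sqrt I$, and the lower bound follows. ∎

Let $N_{ij}(w)$ count the adjacent pairs $(i,j)$ in a word $w$. For a matrix $K$, write $K[w]=\prod_{i\ne j}K(i,j)^{N_{ij}(w)}$. Put $\rho=\sum_{i\ne j}\beta_i\beta_j$ and $A=32d^3$. Call $w$ *$(\beta,m)$-typical* if every factor $v$ of $w$ satisfies
$$
\big|N_{ij}(v)-(|v|-1)\beta_i\beta_j/\rho\big|\le A\sqrt m\qquad\text{for all }i\ne j.
$$
Factors of typical words are typical. By Lemma 2.3, every typical $v$ satisfies
$$
\log\frac{K_\beta[v]}{K_{\alpha,s}[v]}=\frac{|v|-1}{\rho}\,I_s+O\big(\sqrt{mI_s}\big). \tag{3}
$$

**Lemma 2.4.** *Let $1\le n\le m$, and let $W_n$ be the reduction of $n$ independent letters with law $\beta$. With probability at least $0.95$, the word $W_n$ is $(\beta,m)$-typical and $\big||W_n|-\rho n\big|\le A\sqrt m$.*

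*Proof.* For $i\ne j$, the indicators of $\{i_k=i,\ i_{k+1}=j\}$ are independent along even $k$, and also along odd $k$. Apply Kolmogorov's maximal inequality to each of these families, of which there are fewer than $2d^2$. With probability at least $0.95$, all their centred partial sums are at most $4d\sqrt m$ in absolute value.

Each factor $v$ of $W_n$ is the reduction of an interval of the original sequence. If that interval has $h$ adjacent pairs, then on the above event
$$
|N_{ij}(v)-h\beta_i\beta_j|\le16d\sqrt m,\qquad \big||v|-1-h\rho\big|\le16d^3\sqrt m.
$$
Eliminating $h$ proves typicality. Taking the whole sequence gives the bound on the length. ∎

## 3. A target that reads the scan

The following target has a large, rapidly mixing *core*. Outside the core, the state records the most recently updated coordinates. The chain enters the core when this record ends with a word from a given dictionary.

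**Example 3.1.** Let $\mathcal D$ be a nonempty finite set of words, with lengths between $2$ and $L$. Let $n_*$ be a positive integer, the *horizon*.

*Cells.* A cell is a pair $b=(\ell,w)$, where $1\le\ell\le n_*+2$ and $w$ is a word of length at most $L$. Its *level* is $\ell$ and its *colour* is the last letter of $w$. It is *open* if $\ell=n_*+2$ or $w$ ends with a word of $\mathcal D$. Otherwise it is *closed*.

Let $D$ be the number of cells, and put $\eta=1/(100(n_*+L+1))$. Choose integers
$$
M\ge2D/\eta,\qquad N\ge\max\{M^{2n_*+4},\,dD/\eta\}.
$$

*Sites.* Each closed cell $b=(\ell,w)$ has two sites, $b^+$ and $b^-$, with weights $M^{2\ell}$ and $M^{2\ell-1}$. To each site $\omega$ we assign one cell $c_j(\omega)$ of each colour $j$. If $j$ is the colour of $b$, then $c_j(b^\pm)=b$. Otherwise
$$
c_j(b^+)=(\ell+1,[wj]_L),\qquad c_j(b^-)=(\ell+1,j),
$$
where $[wj]_L$ is $wj$ shortened, if necessary, to its last $L$ letters.

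*Coordinates.* Identify the cells with distinct elements of $\mathbb Z_N$. Let $G=\mathbb Z_N^{d+1}$, with elements $z=(z_0,z_1,\dots,z_d)$. Define
$$
\begin{aligned}
E_\omega&=\{z:\ z_0\in\{1,\dots,{\rm weight}(\omega)\},\ z_j=c_j(\omega)\text{ for }1\le j\le d\},\\
E_*&=\{z:\ \text{none of }z_1,\dots,z_d\text{ is a closed cell}\},
\end{aligned}
$$
and let $E=E_*\cup\bigcup_\omega E_\omega$. Take $\mathcal X_i=\{z\in G:z_i=0\}$, and let $\pi$ be uniform on
$$
S=\{x\in\mathcal X_1\times\dots\times\mathcal X_d:\ \sigma(x)\in E\},\qquad\text{where }\sigma(x)=x_1+\dots+x_d.
$$
We say that $x$ is *at* $\omega$ if $\sigma(x)\in E_\omega$, and *in the core* if $\sigma(x)\in E_*$. Fix a point $x_*$ at the site $(1,1)^-$.

*Inexact updates.* If $\sigma(x)_j$ is a closed cell $b$, split the line $\{y\in S:y_{-j}=x_{-j}\}$ into the points at $b^+$ and the remaining points. Let $R_j(x,\cdot)$ be uniform on the part containing $x$. On all other lines put $R_j=P_j$.

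The kernels $\tilde P_j=sP_j+(1-s)R_j$ are symmetric and $s$-accurate. Each is a Metropolis step for $\pi$, with itself as proposal.

**Proposition 3.2.** *Example 3.1 has the following properties.*

*(a) If $w\in\mathcal D$, and $u$ is a sequence of length at most $n_*$ that contains every coordinate, then $\Delta(P_wP_u)\le0.01$.*

*(b) Run Algorithm 2.2 from $x_*$, with any $s\in(0,1]$ and with fixed or adaptive selection probabilities. Let $H_n$ be the event that some consecutive runs of $i_1,\dots,i_n$ spell a word of $\mathcal D$, all of these runs except possibly the last being exact. Then*
$$
\|\mathcal L(X_n)-\pi\|_{\rm TV}\ge0.99-\mathbb P(H_n)\qquad\text{for }n\le n_*.
$$

The proof is postponed to Section 6.

## 4. Mixing times in the worst case

### 4.1. Random scan Gibbs and Metropolis-within-Gibbs samplers

Our main theorem covers a change of selection probabilities and a change to Metropolis steps together. Taking $s=1$ gives the result for the Gibbs sampler.

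**Theorem 4.1.** *Let $d\ge2$ and $\beta\in\mathcal Y$, and write $I_s=I_s(\beta,\alpha)$.*

*(a) Suppose that a target satisfies $t(P_\beta)\le m$. Then for all $\alpha\in\mathcal Y$, all $s\in[\varepsilon,1]$ and all $s$-accurate kernels,*
$$
t(\tilde P_\alpha)\le m\exp\big\{mI_s+C\big(1+\sqrt{mI_s}\big)\big\}.
$$

*(b) For every $m\ge m_0$ there is a target as in Example 3.1 with $t(P_\beta)\le m$ such that, simultaneously for all $\alpha\in\mathcal Y$ and $s\in[\varepsilon,1]$, the kernels of that example satisfy*
$$
t(\tilde P_\alpha)\ge m\exp\big\{mI_s-C\big(1+\sqrt{mI_s}\big)\big\}.
$$

**Remark 4.2.**

1. For $d=2$, part (a) gives $t(P_\alpha)\le Ct(P_\beta)$. For $d\ge3$, the same targets are exponentially slow at every fixed $\alpha\ne\beta$ in $\mathcal Y$.
2. The bounds are uniform, so $\alpha$ and $s$ may depend on $m$. For $d\ge3$, the worst-case value of $t(P_\alpha)$ is of order $m$ exactly when $m|\alpha-\beta|^2$ stays bounded. The analogous threshold for edge weights on graphs is asked for in [9, Remark 1.10].
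3. Metropolis steps with fixed $s<1$ can cause an exponential loss even when $d=2$ and $\alpha=\beta$. For $\alpha=\beta$, the worst case is of order $m$ exactly when $m(1-s)$ stays bounded.
4. The exponentially slow examples have to be very large. Comparing spectral gaps and using [11, Chapter 12] gives $t(P_\alpha)\le Ct(P_\beta)\log(4|S|)$ for a uniform target on $S$. So $\log|S|$ must be exponential in $m$. The theorem concerns worst-case starting points, as does uniform ergodicity, and gives no lower bound for warm starts.

Both parts use the change of measure on typical sequences that is familiar from Stein's lemma [5]. It is applied to the runs because repeating a Gibbs update has no further effect, a fact long used for two-component samplers (see, e.g., [13]).

We need one standard consequence of Stirling's formula. Let $U$ be a sum of $r$ independent geometric variables with a common ratio in $[\varepsilon,1-\varepsilon]$. Then
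$$
\max_k\mathbb P(U=k)\le \frac C{\sqrt r},\qquad \mathbb P(U=k)\ge \frac{c_B}{\sqrt r}\quad\text{for integers $k$ with }|k-\mathbb EU|\le B\sqrt r. \tag{4}
$$
The second bound holds for $r\ge r_B$, where $r_B$ and $c_B>0$ depend only on $B$ and $\varepsilon$.

*Proof of Theorem 4.1(a).* By enlarging $C$, we may assume that $m\ge m_0$. Let $\mathcal W$ be the set of $(\beta,m)$-typical words $w$ with $\big||w|-\rho m\big|\le A\sqrt m$. Each such word contains the letter $j$ a total of $m\beta_j(1-\beta_j)+O(\sqrt m)$ times.

We have $P_\beta^m=\sum_wa(w)P_w$, where $a(w)=\mathbb P(W_m=w)$. Let $w\in\mathcal W$ have length $r$. Let $T$ be the total length of the first $r$ runs under $\beta$, conditioned on their spelling $w$. Given $W_m=w$, the last run ends at time $m$ with probability $1-\beta_{w_r}$. Hence
$$
a(w)=\frac{\beta_{w_1}K_\beta[w]\,\mathbb P(T=m)}{1-\beta_{w_r}}\le\frac{C}{\sqrt m}K_\beta[w], \tag{5}
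$$
where we applied (4) to the runs of the letter $1$.

Now consider Algorithm 2.2 with parameters $\alpha$ and $s$. Conditionally on being exact, a run of $j$ splits at its first head into two independent parts. The first is geometric on $\{1,2,\dots\}$ with ratio $(1-s)\alpha_j$. The second is geometric on $\{0,1,\dots\}$ with ratio $\alpha_j$. Let $\mu_j$ be the mean of their sum, and put
$$
n=\Big\lceil m\sum_j\beta_j(1-\beta_j)\mu_j\Big\rceil\le Cm.
$$
Let $\tilde a(w)$ be the probability that the first $r$ runs spell $w$, are all exact, and have total length $n$.

Given the first two conditions, write the total length as $U+V$, where $U$ is the sum of the second parts of the runs of the letter $1$. Then $U$ and $V$ are independent, $\operatorname{Var}V\le Cm$, and $\mathbb E(U+V)=n+O(\sqrt m)$. Chebyshev's inequality for $V$ and (4) for $U$ give $\mathbb P(U+V=n)\ge c/\sqrt m$. Therefore
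$$
\tilde a(w)\ge\frac c{\sqrt m}K_{\alpha,s}[w]. \tag{6}
$$
Since $\sqrt m\,I_s\le C\sqrt{mI_s}$, equations (3), (5) and (6) yield
$$
\tilde a(w)\ge\kappa\,a(w),\qquad \kappa=\exp\big\{-mI_s-C\big(1+\sqrt{mI_s}\big)\big\}.
$$

The events defining the $\tilde a(w)$ are disjoint, and on the event for $w$ the first $n$ updates compose to $P_w$. Thus
$$
\tilde P_\alpha^n\ge\kappa Q,\qquad Q=\sum_{w\in\mathcal W}a(w)P_w.
$$
Any two measures $P_\beta^m(x,\cdot)$ and $P_\beta^m(y,\cdot)$ have a common part of mass at least $1/2$. By Lemma 2.4, passing to $Q$ removes mass at most $0.05$ from each. The Dobrushin coefficient of $\tilde P_\alpha^n$ is therefore at most $1-0.4\kappa$. It follows that $t(\tilde P_\alpha)\le n\lceil4/\kappa\rceil$. ∎

*Proof of Theorem 4.1(b).* Choose $k_0$ with $d(1-\varepsilon)^{k_0}\le0.05$. Define
$$
L=\lfloor\rho(m-k_0)-A\sqrt m\rfloor,\qquad \mathcal D(\beta,m)=\{(\beta,m)\text{-typical words of length }L\}. \tag{7}
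$$
Take $m_0$ so large that $L\ge\max\{2,\rho m/2\}$. Use this dictionary in Example 3.1, with a horizon $n_*\ge m\exp(m\sup_{\alpha,s}I_s)$.

First select coordinates according to $\beta$. By Lemma 2.4, with probability at least $0.95$ the reduction of the first $m-k_0$ letters ends with a word of the dictionary. With probability at least $0.95$ the next $k_0$ letters include every coordinate. Proposition 3.2(a) gives $\Delta(P_\beta^m)\le0.11$, so $t(P_\beta)\le m$.

Now fix $\alpha$ and $s$, and put
$$
h=\Big\lceil\frac{L}{2+2\sqrt{mI_s}}\Big\rceil\le L-1.
$$
On $H_n$, a dictionary word starts at some run with index at most $n-L+1$. These indices are covered by at most $n/h$ intervals of the form $(kh-h,kh]$. If the starting index lies in the $k$th interval, then the $L-h$ runs numbered $kh,\dots,kh+L-h-1$ are exact and spell a typical word. By (3), the probability of this is at most
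$$
\sum_{\substack{v\text{ typical}\\ |v|=L-h}}\mathbb P(Z_{kh}=v_1)\,K_{\alpha,s}[v]\le\exp\Big\{-\frac{L-h-1}{\rho}I_s+C\sqrt{mI_s}\Big\}.
$$
Here we used that $K_\beta[v]$ sums to one over the words with a given length and first letter.

Since $L=\rho m+O(\sqrt m)$ and $hI_s\le C+\sqrt{mI_s}$, the right side is at most
$$
\kappa'=\exp\big\{-mI_s+C\big(1+\sqrt{mI_s}\big)\big\}.
$$
Thus $\mathbb P(H_n)\le n\kappa'/h$. Apply Proposition 3.2(b) with $n=\lfloor h/(2\kappa')\rfloor\le n_*$ to obtain $t(\tilde P_\alpha)\ge h/(2\kappa')$. The result follows because $h\ge cm\,e^{-\sqrt{mI_s}}$. ∎

### 4.2. From a systematic scan to a random scan

Suppose that the systematic scan mixes in $m$ sweeps. The argument of [10, Proposition 4.8] loses a factor $d^{md}$ for the uniform random scan. For $d\ge3$, the correct order of the worst-case mixing time is $(d-1)^{md}$. More generally, put
$$
\theta(\alpha)=\prod_i\frac{1-\alpha_i}{\alpha_i}.
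$$
By the arithmetic–geometric mean inequality, $\theta(\alpha)\ge(d-1)^d$, with equality for uniform $\alpha$.

**Theorem 4.3.** *Let $d\ge3$ and $m\ge2$. Every target with $t(P_1\cdots P_d)\le m$ satisfies $t(P_\alpha)\le C\theta(\alpha)^m$ for all $\alpha\in\mathcal Y$. Some such target, uniform on a finite set, satisfies $t(P_\alpha)\ge c\,\theta(\alpha)^m$ for all $\alpha\in\mathcal Y$.*

*Proof.* Write $\theta=\theta(\alpha)$, so that $8\le\theta\le C$. Call a transition of $(Z_k)$ *cyclic* if it has the form $i\to i+1$ modulo $d$. From any letter, the next $d$ transitions are all cyclic with probability $1/\theta$.

For the upper bound, divide the transitions into attempts. An attempt fails at its first noncyclic transition, and succeeds after $(m+1)d$ cyclic ones. Given the past, it succeeds with probability $\theta^{-m-1}$, and its mean length is at most $d\sum_{k\ge0}\theta^{-k}\le2d$. Runs have conditional mean length at most $1/\varepsilon$. So the expected number of updates until the second success is at most $C\theta^m$.

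Each success supplies a separate factor $(P_1\cdots P_d)^m$ in the product of updates. This factor has $\Delta\le1/4$ and Dobrushin coefficient at most $1/2$. After two successes the product therefore has $\Delta\le1/8$, and Markov's inequality completes the upper bound.

For the lower bound, let $\mathcal D$ consist of the single word $w=(12\cdots d)^{m-1}$, and take $n_*\ge\sup_{\alpha\in\mathcal Y}\theta(\alpha)^m$. Proposition 3.2(a) gives $\Delta((P_1\cdots P_d)^m)\le0.01$. On the other hand, $\mathbb P(H_n)\le nK_\alpha[w]\le Cn\theta^{-m}$. Now apply Proposition 3.2(b). ∎

**Remark 4.4.** Gaitonde and Mossel [7, Theorem 1.2] bound the random scan mixing time by a polynomial in $d$ and the systematic scan mixing time, multiplied by a factor of order $\log(1/\pi_{\min})$. Theorem 4.3 shows that this last factor cannot be omitted, already for $d=3$.

## 5. Tuning the selection probabilities

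The adaptive theory of [10] keeps every $\alpha_n$ in $\mathcal Y$. Remark 4.1 there estimates the relative cost of this restriction to be of order $d\varepsilon$. That estimate is correct for the spectral gap, but it does not extend to the worst-case total variation mixing time, whatever adaptation rule is used.

**Theorem 5.1.** *Let $d\ge3$ and $0<\varepsilon\le1/d$. There is a positive probability vector $\beta\notin\mathcal Y$ such that, for all large $m$, some uniform target on a finite set and some starting point $x_*$ have the following properties.*

*(a) $t(P_\beta)\le m$.*

*(b) Every adaptive random scan Gibbs sampler started at $x_*$, with $\alpha_n\in\mathcal Y$ for all $n$, satisfies*
$$
\|\mathcal L(X_n)-\pi\|_{\rm TV}\ge0.9\qquad\text{for all }n\le e^{(d-2)\varepsilon m/2}.
$$

*Proof.* Put $q=(d-2)\varepsilon$, and let $h_2(x)=-x\log x-(1-x)\log(1-x)$. Choose $0<\xi<\min\{\varepsilon,1/6\}$ so small that
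$$
(1-6\xi)\log\frac1{1-q}-h_2(3\xi)>q. \tag{8}
$$
Let $\beta_1=\beta_2=(1-\xi)/2$, and let $\beta_j=\xi/(d-2)$ for $j\ge3$. Take the dictionary (7), with $\min_j\beta_j$ in place of $\varepsilon$ in the choice of $k_0$, and a horizon $n_*\ge\max\{k_0,e^{qm/2}\}$. Part (a) follows as in Theorem 4.1(b).

Here $\rho\ge1/2$. For large $m$, typicality therefore implies that each dictionary word has at most $3\xi L$ letters outside $\{1,2\}$.

At every step, the adaptive sampler selects a letter outside $\{1,2\}$ with conditional probability at least $q$. So, given the past at the start of a run of $1$ or $2$, the next run also has its letter in $\{1,2\}$ with probability at most $1-q$.

Fix the index of the run at which a dictionary word is to start. There are at most $e^{Lh_2(3\xi)}$ choices for the positions of its letters outside $\{1,2\}$. Each choice leaves at least $(1-6\xi)L-1$ adjacent pairs inside $\{1,2\}$. Successive conditioning gives
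$$
\mathbb P(H_n)\le n\,e^{Lh_2(3\xi)}(1-q)^{(1-6\xi)L-1}.
$$
By (8) and $L/m\to\rho\ge1/2$, this tends to zero uniformly in $n\le e^{qm/2}$ and in the adaptation rule. Proposition 3.2(b) proves (b). ∎

**Remark 5.2.** The exponent has the right order when $d\varepsilon\le1/2$. Indeed, the vector $\alpha_i=(1-d\varepsilon)\beta_i+\varepsilon$ lies in $\mathcal Y$ and satisfies $P_\alpha^m\ge(1-d\varepsilon)^mP_\beta^m$. Hence $t(P_\beta)\le m$ implies $t(P_\alpha)\le4m\,e^{2d\varepsilon m}$.

The spectral gap is a concave function of $\alpha$, which makes it convenient to optimize. The mixing time has no comparable structure. On the exponential scale, Theorem 4.1(a) is the only constraint on a continuous profile.

**Theorem 5.3.** *Let $d\ge3$ and $\beta\in\mathcal Y$, and let $F:\mathcal Y\to[0,\infty)$ be continuous. The following are equivalent.*

*(i) $F(\alpha)\le I(\beta,\alpha)$ for all $\alpha\in\mathcal Y$.*

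*(ii) There are targets $\pi_m$, defined for all large $m$, whose Gibbs samplers satisfy $t(P_\beta)\le m$ and $m^{-1}\log t(P_\alpha)\to F(\alpha)$ uniformly on $\mathcal Y$.*

*Proof.* Theorem 4.1(a) shows that (ii) implies (i). For the converse we enlarge the dictionary. Each new word has a long first part that identifies the selection probabilities, followed by a suitably unlikely pattern.

For $\gamma\in\mathcal Y$, put
$$
\chi(\gamma)=-\log\big(K_\gamma(1,2)K_\gamma(2,1)\big),\qquad k(\gamma)=1+\lceil mF(\gamma)/\chi(\gamma)\rceil,\qquad y_\gamma=(12)^{k(\gamma)}.
$$
Since $d\ge3$, we have $c\le\chi\le C$. Let $\mathcal D$ consist of $\mathcal D(\beta,m)$ and the reductions of all concatenations $vy_\gamma$ with $\gamma\in\mathcal Y$ and $v\in\mathcal D(\gamma,m^2)$. These words have bounded length, so $\mathcal D$ is finite. Use it in Example 3.1, with $n_*\ge\max\{k_0,e^{m\max F}\}$. As before, $t(P_\beta)\le m$.

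*Upper bound.* Select coordinates according to $\alpha$, and consider the following successive events.

1. The reduction of the first $m^2-k_0$ letters ends with a word of $\mathcal D(\alpha,m^2)$.
2. The runs of the remaining sequence begin by spelling $y_\alpha$, and the last of these runs starts within $Cm$ steps.
3. The $k_0$ letters after the start of that run include every coordinate.

The first and third events have conditional probability at least $0.95$. By Markov's inequality for the run lengths, the second has conditional probability at least $\frac12\varepsilon e^{-k(\alpha)\chi(\alpha)}$ when $C$ is large enough. By Proposition 3.2(a), a block of $m^2+Cm$ updates therefore has a product with $\Delta\le0.01$ with probability at least $ce^{-mF(\alpha)}$. Disjoint blocks are independent, so $t(P_\alpha)\le Cm^2e^{mF(\alpha)}$.

*Lower bound.* Fix $\xi>0$. On $H_n$, a word of one of the following three kinds starts at one of the first $n$ runs. We bound the probability of each kind at a given starting run.

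The first kind is a word of $\mathcal D(\beta,m)$. By (3) and (i), this has probability at most $e^{-mF(\alpha)+C\sqrt m}$.

The second is a word $v\in\mathcal D(\gamma,m^2)$ with $|\gamma-\alpha|>\xi$. By (3) and Lemma 2.3,
$$
K_\alpha[v]\le e^{-c\xi^2m^2+Cm}K_\gamma[v].
$$
Both sides depend on $v$ only through the counts $N_{ij}(v)$, which take at most $(m^2+1)^{d^2}$ values. Fixing one $\gamma$ for each value bounds the probability by $(m^2+1)^{d^2}e^{-c\xi^2m^2+Cm}$.

The third is the shortest of the words $y_\gamma$ with $|\gamma-\alpha|\le\xi$. By uniform continuity of $F/\chi$, this has probability at most $Ce^{-m(F(\alpha)-\zeta(\xi))}$, where $\zeta(\xi)\ge0$ does not depend on $\alpha$ and tends to zero with $\xi$.

For large $m$, therefore,
$$
\mathbb P(H_n)\le n\,e^{-m(F(\alpha)-\zeta(\xi))+C\sqrt m}\qquad\text{for all }\alpha\in\mathcal Y.
$$
Proposition 3.2(b) gives $m^{-1}\log t(P_\alpha)\ge F(\alpha)-\zeta(\xi)-C/\sqrt m$. Let $m\to\infty$ and then $\xi\to0$. ∎

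## 6. Proof of Proposition 3.2

We first check that the sets making up $E$ are disjoint. The list $c_1(\omega),\dots,c_d(\omega)$ determines the site $\omega=b^\pm$. Indeed, $b$ is its unique entry of lowest level, and the words in the other entries have length one exactly when the sign is negative. Since $b$ is closed, $E_\omega$ is also disjoint from $E_*$.

The map $\sigma:\prod_i\mathcal X_i\to G$ is a surjective homomorphism, and $|E_*|/|G|\ge1-dD/N\ge1-\eta$. Writing $\upsilon$ for the uniform distribution on $\prod_i\mathcal X_i$, we obtain
$$
\pi(\text{core})\ge1-\eta,\qquad\|\pi-\upsilon\|_{\rm TV}\le\eta. \tag{9}
$$

We compare the sampler with an *ideal motion* on the sites and the core, driven by the same coordinates and coins. The core is absorbing. At a site $\omega$, when coordinate $j$ is selected, let $b=c_j(\omega)$. The ideal motion then moves

- to the core, if $b$ is open;
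- to $b^+$, if $b$ is closed and either the coin shows heads or $\omega=b^+$;
- to $b^-$ otherwise.

**Lemma 6.1.** *From any $x\in S$, for any selected coordinate $j$ and either outcome of the coin, the sampler makes the ideal move with probability at least $1-\eta$. If $x$ is in the core, the update can be coupled with a uniform redraw of $x_j$ from $\mathcal X_j$ so that, with probability at least $1-\eta$, the two results agree and lie in the core.*

*Proof.* Put $z=\sigma(x)$. As $x_j$ ranges over $\mathcal X_j$, the sum of the coordinates ranges bijectively over $\{z'\in G:z'_j=z_j\}$. So $P_j$ replaces $z$ by a uniform element of the slice $\{z'\in E:z'_j=z_j\}$.

Suppose that $z_j$ is a closed cell $b$, of level $\ell$. The slice is the union of the sets $E_\omega$ with $c_j(\omega)=b$, and $|E_\omega|$ is the weight of $\omega$. There are at most $2D$ such sites. They are $b^+$ with weight $M^{2\ell}$, $b^-$ with weight $M^{2\ell-1}$, and others with weights at most $M^{2\ell-2}$. Thus $P_j$ leads to $b^+$ with probability at least $1-2D/M\ge1-\eta$. The kernel $R_j$ keeps a point at $b^+$ at that site, and takes any other point of the line to $b^-$ with probability at least $1-2D/M$.

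Suppose next that $z_j$ is not a closed cell. Then either $x$ is in the core or $x$ is at a site whose cell of colour $j$ is open. In both cases $R_j=P_j$ and the ideal move is to the core. A uniform redraw of $x_j$ lands in the core with probability at least $(1-D/N)^{d-1}\ge1-\eta$. We can implement $P_j$ by repeating such redraws until the result lies in $S$. Comparing with the first redraw proves both assertions. ∎

*Proof of Proposition 3.2.* (a) Apply the Gibbs updates $w_1,\dots,w_r$, where $w\in\mathcal D$ has length $r\le L$. By induction on $k\ge1$, after $k$ updates the ideal motion is either in the core or at a site $b^+$ for which the word of $b$ ends with $w_1\cdots w_k$. For $k=r$ the second possibility is excluded, because such a cell is open and has no sites. By Lemma 6.1, the sampler is then in the core with probability at least $1-L\eta$, whatever its starting point.

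From the core, the updates in $u$ can be coupled with independent uniform redraws, with failure probability at most $n_*\eta$. As $u$ contains every coordinate, those redraws produce exactly the distribution $\upsilon$. By (9),
$$
\Delta(P_wP_u)\le(L+n_*+1)\eta=0.01.
$$

(b) Start the ideal motion at $(1,1)^-$. After $k\ge1$ updates, if it has not reached the core, it is at a site $(\ell,w)^\pm$ with the following properties:

- $\ell\le k+1$;
- $w$ lists the last $|w|$ runs of $i_1,\dots,i_k$, and all of these except possibly the last are exact;
- the sign is positive exactly when the last run has already produced a head.

This follows by induction from the definition of $c_j$. Repeating a letter preserves the cell. A new letter is appended to the word if the sign is positive, and replaces the word if the sign is negative.

The first two properties also hold for an open cell at the step when it is met. For $n\le n_*$, an open cell met within $n$ steps has level at most $n_*+1$, so its word ends with a member of $\mathcal D$. Hence the ideal motion can reach the core by time $n$ only on $H_n$.

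Lemma 6.1 applies conditionally on the past and on the selected coordinate, so it also covers adaptive selection. It gives
$$
\mathbb P(X_n\in\text{core})\le\mathbb P(H_n)+n\eta.
$$
Together with (9), this yields
$$
\|\mathcal L(X_n)-\pi\|_{\rm TV}\ge1-(n+1)\eta-\mathbb P(H_n)\ge0.99-\mathbb P(H_n).\qquad∎
$$
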